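\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\BCR}{\mathrm{BCR}}
\newcommand{\BSR}{\mathrm{BSR}}

\title{A Direct Proof of the Bayesian Regret Bounds for \\ Randomized Gaussian Process Upper Confidence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

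\begin{document}
\maketitle

\begin{abstract}
Improved randomized Gaussian process upper confidence bound (IRGP-UCB) has sub-linear Bayesian regret on a finite domain, even though its confidence parameter does not grow over time.
The existing proofs estimate a Gaussian tail, control the distribution of a maximum, and then convert this control into an expectation.
We replace these three steps by one four-line computation with expectations.
It rests on the fact that the squared norm of a standard Gaussian pair is exponential, and hence memoryless.
This gives a self-contained proof of the regret bounds of Takeno, Inatsu, and Karasuyama for finite and infinite domains, with their constants.
The same computation shows that the regret remains sub-linear for every fixed nonnegative shift of the exponential distribution, provided that the maximum information gain is sub-linear.
\end{abstract}

\section{Introduction}
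\label{sec:intro}

\emph{Bayesian optimization} (BO) searches for a maximizer $\bx^*$ of a costly function $f$ on a domain $\cX$ by letting a probabilistic model choose the queries.
Its best-known rule with a regret guarantee is the Gaussian process upper confidence bound (GP-UCB) of \citet{Srinivas2010}.
That guarantee uses a \emph{confidence parameter} of order $\log t$ at iteration $t$.

Following a randomization proposed by \citet{Berk2020}, \citet{Takeno2023} drew the confidence parameter $\zeta_t$ from a shifted exponential distribution and named the method IRGP-UCB.
Their main theorem states that, for finite $\cX$, a single distribution used at all iterations yields Bayesian cumulative regret (BCR) $O(\sqrt{T \gamma_T \log |\cX|})$, where $T$ is the horizon and $\gamma_T$ is the maximum information gain.
The heart of their proof is the inequality
\begin{align}
    \EE[f(\bx^*)] \leq \EE \Bigl[ \max_{\bx \in \cX} \bigl\{ \mu_{t-1}(\bx) + \zeta_t^{1/2} \sigma_{t-1}(\bx) \bigr\} \Bigr],
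    \label{eq:optimism}
\end{align}
where $\mu_{t-1}$ and $\sigma_{t-1}$ are the posterior mean and standard deviation.

Although Eq.~\eqref{eq:optimism} compares two expectations, its known proofs first compare two distributions.
This study shows that the detour can be omitted.
We measure both sides from the largest UCB at the smallest possible value of $\zeta_t$.
By memorylessness, the expected excess of any one $f(\bx)$ over this level is at most a $1/|\cX|$ fraction of the expected excess of the largest randomized UCB.
Adding over $\bx$ proves Eq.~\eqref{eq:optimism}.

This paper makes the following contributions:
\begin{itemize}
    \item We prove Eq.~\eqref{eq:optimism} without a Gaussian tail estimate, a confidence event, a quantile function, or stochastic dominance (Lemma~\ref{lem:key}). The main theorem of \citet{Takeno2023} then follows by the usual summation over $t$ (Theorem~\ref{theo:finite}).
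    \item We recover their BCR bound for infinite domains and their Bayesian simple regret (BSR) bounds from the same lemma (Theorem~\ref{theo:infinite} and Corollary~\ref{coro:BSR}).
    \item As a by-product, we bound BCR for an arbitrary fixed shift, including shifts for which Eq.~\eqref{eq:optimism} is false (Theorem~\ref{theo:any_shift}).
\end{itemize}
Table~\ref{tab:summary} compares the proofs.

\begin{table}[t]
    \centering
    \small
    \begin{tabular}{l|c|c|c}
         & \citet{Takeno2023} & Via \citet{Zheng2026} & This paper \\ \hline
        Fact about Gaussians & tail estimate & tail estimate & $\chi^2_2 = \mathrm{Exp}(1/2)$ \\
        Maximum over $\cX$ & union bound & union bound & sum of positive parts \\
        Distribution to be controlled & that of $f(\bx^*)$ & that of the posterior width & none \\
        Conversion to expectations & inverse transform & stochastic dominance & none
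    \end{tabular}
    \caption{Ingredients of three proofs of Eq.~\eqref{eq:optimism}. The step from Eq.~\eqref{eq:optimism} to the BCR bound is common to all three.}
    \label{tab:summary}
\end{table}

\subsection{Related Work}
\label{sec:related}

\citet{Takeno2023} reach Eq.~\eqref{eq:optimism} through three lemmas.
They prove the tail estimate $1 - \Phi(u) \leq e^{-u^2/2}/2$ for the standard normal distribution function $\Phi$ (their Lemma~H.3).
They deduce a simultaneous confidence bound at every level $\delta$ (their Lemma~4.1).
They then invert the distribution function of $f(\bx^*)$ and replace $\delta$ by a uniform random variable (their Lemma~4.2).
The extended version \citep{Takeno2024ext} keeps this argument and removes the stationarity assumption on the kernel.
The same confidence bound underlies the analysis of posterior sampling in \citep{Takeno2024ps}.

The shortest earlier route that we know comes from \citet[Lemma~4.1 and Remark~4.2]{Zheng2026}, who studies a different algorithm.
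There, $f$ is dominated by the UCB whose coefficient is the \emph{posterior width}, the positive part of the largest standardized posterior error.
A union bound and the above tail estimate show that $\zeta_t^{1/2}$ stochastically dominates this width, and Eq.~\eqref{eq:optimism} follows by monotonicity.
Like that work, we view the largest UCB as a function of its coefficient.
Both earlier routes yield stochastic dominance, which is more than Eq.~\eqref{eq:optimism}; the regret bounds need only the expectations.

The individual tools in our proof are classical.
Bounding a maximum by a level plus the sum of the excesses over it is the method of \citet{Lai1976}.
\citet{Russo2014} sum the excess of each $f(\bx)$ over its own UCB and treat the sum as an error term, which is made summable by increasing the confidence parameter.
We use one level for all inputs, and the random part of $\zeta_t$ pays for the sum.
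In a noiseless setting, \citet{Wuthrich2021} relate expected improvements to the UCB with coefficient $\sqrt{2 \log |\cX|}$.
The exponential law of the squared norm of a Gaussian pair is familiar from \citet{Box1958}, and \citet{Inatsu2024} use a $\chi^2_2$ confidence parameter for level set estimation.
What we add is the way these tools are combined in Lemma~\ref{lem:key}.

\section{Background}
\label{sec:background}

\subsection{Bayesian Optimization}

Let $f \sim \mathcal{GP}(0, k)$ on $\cX \subset \RR^d$, where $k(\bx, \bx) \leq 1$ and $k$ need not be stationary.
The query $\bx_t$ returns $y_t = f(\bx_t) + \epsilon_t$, where the $\epsilon_t \sim \cN(0, \sigma^2)$ are independent of each other and of $f$, and $\sigma^2 > 0$.
Given $\cD_t = \{(\bx_i, y_i)\}_{i=1}^t$, the value $f(\bx)$ has the law $\cN(\mu_t(\bx), \sigma_t^2(\bx))$ with
\begin{align*}
    \mu_t(\bx) &= \bk_t(\bx)^\top (\bK_t + \sigma^2 \bI)^{-1} (y_1, \dots, y_t)^\top, \\
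    \sigma_t^2(\bx) &= k(\bx, \bx) - \bk_t(\bx)^\top (\bK_t + \sigma^2 \bI)^{-1} \bk_t(\bx) \in [0, 1],
\end{align*}
where $\bk_t(\bx) = (k(\bx, \bx_i))_{i \leq t}$ and $\bK_t = (k(\bx_i, \bx_j))_{i, j \leq t}$.
We write $\EE_t[\cdot] = \EE[\cdot \mid \cD_{t-1}]$ and $u_+ = \max\{u, 0\}$.

\subsection{Preliminaries for Regret Analysis}

The domain is either finite or subject to the following standard condition \citep{Srinivas2010,Takeno2023}:
\begin{assumption}
    \label{assump:continuous}
    The set $\cX \subset [0, r]^d$ is compact and convex, the sample paths of $f$ are differentiable, and for some $a, b > 0$,
    \begin{align*}
        \Pr \Bigl( \sup_{\bx \in \cX} |\partial_j f(\bx)| > u \Bigr) \leq a e^{-u^2 / b^2} \quad \text{for all } u > 0 \text{ and } j = 1, \dots, d.
    \end{align*}
\end{assumption}
In this case we put $B = bdr \bigl( \sqrt{\log (ad)} + \sqrt{\pi}/2 \bigr)$.
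As in \citep{Takeno2023}, this expression presupposes $ad \geq 1$.
In both cases $\max_{\cX} |f|$ is integrable, so all the expectations below are finite.

\begin{definition}[Maximum information gain]
    We set $\gamma_T = \max_{\bx_1, \dots, \bx_T \in \cX} \frac{1}{2} \log \det (\bI + \sigma^{-2} \bK_T)$.
    This is the largest mutual information between $f$ and noisy observations at $T$ fixed inputs, which may be repeated.
\end{definition}

We use $\gamma_T$ only through the next inequality, whose standard proof we include.
\begin{lemma}[{\citealp[Lemmas~5.3 and 5.4]{Srinivas2010}}]
    \label{lem:variance}
    Every sequence of inputs satisfies $\sum_{t=1}^T \sigma_{t-1}^2(\bx_t) \leq C_1 \gamma_T$, where $C_1 = 2 / \log(1 + \sigma^{-2})$.
\end{lemma}
\begin{proof}
    Concavity gives $u \leq \frac{C_1}{2} \log(1 + \sigma^{-2} u)$ on $[0, 1]$.
    Add this inequality for $u = \sigma_{t-1}^2(\bx_t)$, $t \leq T$, and note that $\prod_{t=1}^T \bigl(1 + \sigma^{-2} \sigma_{t-1}^2(\bx_t)\bigr) = \det(\bI + \sigma^{-2} \bK_T)$ by successive Schur complements.
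\end{proof}

\subsection{Bayesian Regret}

The two performance measures are
\begin{align*}
    \BCR_T = \sum_{t=1}^T \EE [ f(\bx^*) - f(\bx_t) ], \qquad
    \BSR_T = \EE \Bigl[ f(\bx^*) - \max_{t \leq T} f(\bx_t) \Bigr],
\end{align*}
averaged over $f$, the noise, and the algorithm.
Since a maximum is at least an average, $\BSR_T \leq \BCR_T / T$.

\section{Algorithm}
\label{sec:algorithm}

IRGP-UCB \citep{Takeno2023} is specified by deterministic shifts $s_t$.
At iteration $t$, it draws $\xi_t$ from the exponential distribution $\mathrm{Exp}(1/2)$ with mean $2$, independently of $f$, the noise, and the earlier draws.
It then sets
\begin{align*}
    \zeta_t = s_t + \xi_t, \qquad \bx_t \in \argmax_{\bx \in \cX} \bigl\{ \mu_{t-1}(\bx) + \zeta_t^{1/2} \sigma_{t-1}(\bx) \bigr\},
\end{align*}
with ties resolved by a fixed measurable rule.
Throughout, $s_t \geq 0$, as is necessary for $\zeta_t^{1/2}$ to be defined.
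In Theorem~\ref{theo:finite}, this excludes only $|\cX| = 1$, where there is no regret.

We denote the largest UCB with coefficient $z \in \RR$ by
\begin{align*}
    U_t(z) = \max_{\bx \in \cX} \bigl\{ \mu_{t-1}(\bx) + z \sigma_{t-1}(\bx) \bigr\}.
\end{align*}
This function is nondecreasing.
Hence the value $U_t(\zeta_t^{1/2})$ attained at $\bx_t$ is never below $c_t = U_t(s_t^{1/2})$.

\section{Regret Analysis}
\label{sec:analysis}

We first treat finite domains, and then reuse the same lemma for infinite domains and for arbitrary shifts.

\subsection{Regret Bound for Finite Domain}

\begin{lemma}
    \label{lem:key}
    For every nonempty finite $A \subset \cX$ and every $t \geq 1$,
    \begin{align*}
        \EE_t \Bigl[ \max_{\bx \in A} f(\bx) - c_t \Bigr] \leq \frac{|A|}{2} e^{-s_t/2} \, \EE_t \bigl[ U_t(\zeta_t^{1/2}) - c_t \bigr].
    \end{align*}
\end{lemma}
\begin{proof}
    Fix $\cD_{t-1}$.
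    The function $h(z) = (U_t(z) - c_t)_+$ is nondecreasing and vanishes for $z \leq s_t^{1/2}$.
    Let $Z, Z'$ be independent standard normal variables and $R = \sqrt{Z^2 + Z'^2}$, so that $R^2 \sim \mathrm{Exp}(1/2)$.
    Then
    \begin{align*}
        \EE_t \Bigl[ \max_{\bx \in A} f(\bx) - c_t \Bigr]
        &\leq \sum_{\bx \in A} \EE \bigl[ (\mu_{t-1}(\bx) + Z \sigma_{t-1}(\bx) - c_t)_+ \bigr]
        && (\because \text{max} \leq \text{sum of positive parts}) \\
        &\leq |A| \, \EE [h(Z)]
        && (\because \text{definition of } U_t) \\
        &\leq \frac{|A|}{2} \, \EE [h(R)]
        && (\because h(Z) \leq \mathbf{1}_{\{Z > 0\}} h(R), \text{ symmetry}) \\
        &= \frac{|A|}{2} e^{-s_t/2} \, \EE [h(\zeta_t^{1/2})].
        && (\because \text{memorylessness})
    \end{align*}
    In the last line, $h(R) = 0$ unless $R^2 > s_t$; this event has probability $e^{-s_t/2}$, and given it, $R^2$ has the law of $\zeta_t$.
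    Finally, $h(\zeta_t^{1/2}) = U_t(\zeta_t^{1/2}) - c_t$.
\end{proof}

For $A = \cX$, the factor in Lemma~\ref{lem:key} equals one exactly at the shift chosen by \citet{Takeno2023}.
This gives their Theorem~4.2:

\begin{theorem}[BCR bound for finite domain]
    \label{theo:finite}
    If $\cX$ is finite, IRGP-UCB with $s_t = 2 \log(|\cX|/2)$ satisfies
    \begin{align*}
        \BCR_T \leq \sqrt{C_1 C_2 T \gamma_T} \quad \text{for all } T \geq 1,
    \end{align*}
    where $C_1 = 2 / \log(1 + \sigma^{-2})$ and $C_2 = 2 + 2\log(|\cX|/2)$.
\end{theorem}
\begin{proof}
    Lemma~\ref{lem:key} with $A = \cX$ gives $\EE[f(\bx^*)] \leq \EE[U_t(\zeta_t^{1/2})]$.
    The query $\bx_t$ is a function of $(\cD_{t-1}, \zeta_t)$, and $\zeta_t$ is independent of $(f, \cD_{t-1})$, so $\EE[f(\bx_t)] = \EE[\mu_{t-1}(\bx_t)]$.
    Thus $\BCR_T$ is at most
    \begin{align}
        \sum_{t=1}^T \EE \bigl[ U_t(\zeta_t^{1/2}) - f(\bx_t) \bigr]
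        &= \EE \sum_{t=1}^T \zeta_t^{1/2} \sigma_{t-1}(\bx_t) \notag \\
        &\leq \Bigl( \EE \sum_{t=1}^T \zeta_t \Bigr)^{1/2} \Bigl( \EE \sum_{t=1}^T \sigma_{t-1}^2(\bx_t) \Bigr)^{1/2}
        && (\because \text{Cauchy--Schwarz}) \notag \\
        &\leq \Bigl( C_1 \gamma_T \sum_{t=1}^T (2 + s_t) \Bigr)^{1/2}.
        && (\because \text{Lemma~\ref{lem:variance}}) \label{eq:sum}
    \end{align}
    Substituting $2 + s_t = C_2$ finishes the proof.
\end{proof}

When $|\cX| \geq 3$, even the Gaussian pair can be dispensed with.
With the above shift, $\zeta_t^{1/2}$ has density $|\cX| z e^{-z^2/2} / 2$ on $z \geq s_t^{1/2} > \sqrt{2/\pi}$.
On this range, that density is at least $|\cX|$ times the standard normal density, which gives $|\cX| \, \EE[h(Z)] \leq \EE[h(\zeta_t^{1/2})]$ at once.

\subsection{Regret Bounds for Infinite Domain}

Eq.~\eqref{eq:sum} holds for any shifts and for both kinds of domain.
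Moreover, Lemma~\ref{lem:key} already compares a finite set $A$ with the UCB maximized over all of $\cX$.
Taking $A$ to be a grid therefore yields Theorem~4.3 and Corollaries~4.1 and 4.2 of \citet{Takeno2023}:

\begin{theorem}[BCR bound for infinite domain]
    \label{theo:infinite}
    Under Assumption~\ref{assump:continuous}, IRGP-UCB with $s_t = 2d \log(B t^2) - 2 \log 2$ satisfies
    \begin{align*}
        \BCR_T \leq \frac{\pi^2}{6} + \sqrt{C_1 T \gamma_T (2 + s_T)} \quad \text{for all } T \geq 1.
    \end{align*}
\end{theorem}

\begin{corollary}[BSR bounds]
    \label{coro:BSR}
    For $\eta > 0$, IRGP-UCB satisfies $\BSR_T \leq \eta$ in each of the following cases:
    \begin{itemize}
        \item[(i)] $\cX$ is finite, $s_t = 2\log(|\cX|/2)$, and $\sqrt{C_1 C_2 \gamma_T / T} \leq \eta$.
        \item[(ii)] Assumption~\ref{assump:continuous} holds, every $s_t$ equals $s_\eta = 2d \log(2B/\eta) - 2 \log 2$, and $\sqrt{C_1 (2 + s_\eta) \gamma_T / T} \leq \eta / 2$.
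    \end{itemize}
\end{corollary}
Both statements are proved in Appendix~\ref{app:infinite}.

\subsection{Regret Bounds for Arbitrary Shift}

Eq.~\eqref{eq:optimism} can fail if the shift $s$ is chosen without regard to $\cX$.
Indeed, for independent standard normal values $f(\bx)$ and $t = 1$, its right side is at most $\sqrt{2 + s}$, while its left side diverges as $|\cX| \to \infty$.
Lemma~\ref{lem:key} still applies and gives the following:

\begin{theorem}[BCR bounds for arbitrary shift]
    \label{theo:any_shift}
    Run IRGP-UCB with any constant shift $s_t = s \geq 0$.
    \begin{itemize}
        \item[(i)] If $\cX$ is finite, then $\BCR_T \leq \max \{ 1, |\cX| e^{-s/2} / 2 \} \sqrt{C_1 (2 + s) T \gamma_T}$.
        \item[(ii)] If Assumption~\ref{assump:continuous} holds and $0 < \gamma_T \leq T$, then
        $\BCR_T \leq \bigl( B + \sqrt{C_1 (2 + s)} \bigr) \, T \, (\gamma_T / T)^{1/(2d+2)}$.
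    \end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:any_shift}.
The rate in (ii) is slower than that of Theorem~\ref{theo:infinite} for the usual kernels.
However, it is sub-linear whenever $\gamma_T = o(T)$, and the shift depends on none of $a$, $b$, $t$, and $\eta$.
In particular, when the GP model is correct, it covers the value $s = d/2$ that \citet{Takeno2023} used as a heuristic in their experiments.
By contrast, a deterministic constant confidence parameter can incur linear BCR \citep{Takeno2024ext}.

\section{Conclusion}
\label{sec:conclusion}

We derived the Bayesian regret bounds of IRGP-UCB from one comparison of expected excesses, followed by the standard summation of posterior variances.
The proof also explains the distribution of the confidence parameter: it is the squared norm of a Gaussian pair, conditioned to exceed the shift.
Two questions remain.
One is how far the rate in Theorem~\ref{theo:any_shift}(ii) can be improved, for example by the localization of \citet{Zheng2026}.
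The other is whether the same comparison shortens the analyses of other randomized acquisition functions.

\appendix

\section{Proofs of Theorem~\ref{theo:infinite} and Corollary~\ref{coro:BSR}}
\label{app:infinite}

Under Assumption~\ref{assump:continuous}, define $\tau_t > 1$ by $\tau_t^d = 2 e^{s_t/2}$, and let $A_t$ be the set given by Lemma~\ref{lem:grid} for $\tau = \tau_t$.
The factor in Lemma~\ref{lem:key} is then at most one, and $U_t(\zeta_t^{1/2}) \geq c_t$, so
\begin{align*}
    \EE[f(\bx^*)] \leq \frac{B}{\tau_t} + \EE \Bigl[ \max_{\bx \in A_t} f(\bx) \Bigr] \leq \frac{B}{\tau_t} + \EE \bigl[ U_t(\zeta_t^{1/2}) \bigr].
\end{align*}
By Eq.~\eqref{eq:sum},
\begin{align*}
    \BCR_T \leq \sum_{t=1}^T \frac{B}{\tau_t} + \Bigl( C_1 \gamma_T \sum_{t=1}^T (2 + s_t) \Bigr)^{1/2}.
\end{align*}
In Theorem~\ref{theo:infinite}, $B / \tau_t = 1/t^2$ and $s_t \leq s_T$, which gives the stated bound.
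In Corollary~\ref{coro:BSR}(ii), $B / \tau_t = \eta / 2$, and we conclude by $\BSR_T \leq \BCR_T / T$.
The latter inequality and Theorem~\ref{theo:finite} give Corollary~\ref{coro:BSR}(i). \qed

\section{Proof of Theorem~\ref{theo:any_shift}}
\label{app:any_shift}

For nonempty finite $A \subset \cX$, put $\kappa = \max\{1, |A| e^{-s/2}/2\}$.
Since $\mu_{t-1}(\bx_t) \leq c_t \leq U_t(\zeta_t^{1/2})$ and $\EE[f(\bx_t)] = \EE[\mu_{t-1}(\bx_t)]$,
\begin{align*}
    \EE \Bigl[ \max_{\bx \in A} f(\bx) - f(\bx_t) \Bigr]
    &= \EE \Bigl[ \max_{\bx \in A} f(\bx) - c_t \Bigr] + \EE [ c_t - \mu_{t-1}(\bx_t) ] \\
    &\leq \kappa \, \EE \bigl[ U_t(\zeta_t^{1/2}) - c_t \bigr] + \kappa \, \EE [ c_t - \mu_{t-1}(\bx_t) ]
    && (\because \text{Lemma~\ref{lem:key} and } \kappa \geq 1) \\
    &= \kappa \, \EE \bigl[ U_t(\zeta_t^{1/2}) - f(\bx_t) \bigr].
\end{align*}
By Eq.~\eqref{eq:sum}, the sum over $t \leq T$ is at most $\kappa \sqrt{C_1 (2 + s) T \gamma_T}$.
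Taking $A = \cX$ proves (i).
For (ii), take $A$ from Lemma~\ref{lem:grid}.
Then $\kappa \leq \tau^d$, so
\begin{align*}
    \BCR_T \leq \frac{BT}{\tau} + \tau^d \sqrt{C_1 (2 + s) T \gamma_T} \quad \text{for every } \tau \geq 1.
\end{align*}
The choice $\tau = (T / \gamma_T)^{1/(2d+2)}$ gives the claim. \qed

\section{Auxiliary Lemma}
\label{app:lemma}

The following discretization estimate is needed only for infinite domains.
It is essentially Lemmas~H.1 and H.2 of \citet{Takeno2023}.
We project the cell centers onto $\cX$ so that it covers non-integer $\tau$ and convex sets other than cubes.

\begin{lemma}
    \label{lem:grid}
    Under Assumption~\ref{assump:continuous}, for every real $\tau \geq 1$ there is a deterministic nonempty set $A \subset \cX$ with $|A| \leq \tau^d$ and $\EE [ f(\bx^*) - \max_{\bx \in A} f(\bx) ] \leq B / \tau$.
\end{lemma}
\begin{proof}
    Let $m = \lfloor \tau \rfloor \geq \tau / 2$.
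    Split $[0, r]^d$ into $m^d$ equal cubes, and let $A$ consist of the Euclidean projections of their centers onto $\cX$.
    Some center is within distance $\sqrt{d}\, r / (2m)$ of $\bx^*$.
    The projection is $1$-Lipschitz and fixes $\bx^*$, so some $\bp \in A$ has $\|\bx^* - \bp\|_2 \leq \sqrt{d}\, r / \tau$.
    Put $L = \max_j \sup_{\bx \in \cX} |\partial_j f(\bx)|$.
    Since $\|\nabla f\|_2 \leq \sqrt{d}\, L$ on the convex set $\cX$, we get $f(\bx^*) - f(\bp) \leq d r L / \tau$.
    Finally, with $L_0 = b \sqrt{\log(ad)}$,
    \begin{align*}
        \EE[L] \leq L_0 + \int_0^\infty \Pr(L > L_0 + u) \, \mathrm{d}u
        \leq L_0 + \int_0^\infty ad \, e^{-(L_0^2 + u^2)/b^2} \, \mathrm{d}u
        = L_0 + \frac{b \sqrt{\pi}}{2} = \frac{B}{dr},
    \end{align*}
    where the second inequality adds the bound in Assumption~\ref{assump:continuous} over $j$ and uses $(L_0 + u)^2 \geq L_0^2 + u^2$.
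\end{proof}

\end{document}
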